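# Expected Utility in Temporal Action-Graph Games: Tight Monotone and Conditional Bounds for the Tollbooth Game

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang, Leyton-Brown and Pfeffer compute expected utility in temporal action-graph games with an interface algorithm. We ask how far it can be improved on their tollbooth game, with $T\ge3$ waves of $m$ drivers and a fixed number $k+1$ of lanes. For three or more lanes, we prove unconditionally that its $O(T^{k+1}m^{2k+1})$ arithmetic operations are optimal up to a constant factor among monotone circuits. This holds even for circuits that only approximate expected utility within an arbitrary finite factor. Fast polynomial multiplication, which uses subtraction, saves a factor of $m$ up to logarithms. For fixed $T$ and inputs of logarithmic precision, it gives the exact answer in $\tilde O(m^{2k+1})$ *bit* operations. For two or more lanes, we show that this exponent cannot be lowered unless satisfiability of $\nu$-variable CNF formulas of unbounded width has a randomized $O((2-\delta)^\nu)$-time algorithm for some $\delta>0$.

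## 1 Introduction

Algorithms for best responses and equilibria spend much of their time evaluating strategy profiles. In a dynamic game with many players, this is feasible only if the structure of the game is exploited. *Temporal action-graph games* (TAGGs), due to Jiang, Leyton-Brown and Pfeffer [8], describe players who move in simultaneous waves and interact through running counts of their actions.

Those authors compute expected utility by adapting the interface algorithm for dynamic Bayesian networks [3], using causal independence [6] within each wave. They prove that the running time is polynomial when the interface size and the treewidth of the chance variables are bounded. They do not ask which polynomial is necessary. We study this question on their running example.

**Example 1:** A tollbooth has $k+1$ lanes, and $T$ waves of $m$ drivers reach it in turn. The drivers of a wave see how many cars have entered each lane, and then choose lanes simultaneously. Each prefers a short queue. Given everybody's strategy, we want the expected utility of a driver in the last wave.

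The interface algorithm builds the entire transition matrix of a wave. For fixed $T$ this matrix has order $m^{2k}$ entries, but it is determined by only $O(m^{k+1})$ input numbers. One might therefore hope for a much faster method.

Known lower bounds do not rule this out. Tight monotone circuit bounds in terms of treewidth [9] treat table entries as independent variables, whereas the counting tables of a TAGG are fixed and deterministic. Backurs and Tzamos [1] give conditional evidence that the Viterbi algorithm is optimal, but their transition matrices are arbitrary and part of the input. For Example 1 we know of no earlier lower bound beyond the size of the input.

In this paper we prove two lower bounds, each matched by an algorithm. Here $k$ is fixed and $T\ge3$. The last column concerns exact answers, for fixed $T$ and inputs of logarithmic precision.

| | Arithmetic operations | Bit operations |
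|---|---|---|
| Interface algorithm [8] | $O(T^{k+1}m^{2k+1})$ | $\tilde O(m^{2k+2})$ |
| Any monotone circuit, $k\ge2$ (Theorem 12) | $\Omega(T^{k+1}m^{2k+1})$ | |
| With fast multiplication (Lemma 7) | $\tilde O(T^{k+1}m^{2k})$ | $\tilde O(m^{2k+1})$ |
| Any algorithm, $k\ge1$, conditionally (Theorem 16) | | not $O(m^{2k+1-\varepsilon})$ |

The first bound is unconditional. It shows that no elimination order, auxiliary variables or compiled sum-product circuit improves the interface algorithm by more than a constant factor. For three lanes, as in the experiments of [8], the optimal circuit size is $\Theta(T^3m^5)$. The proof uses the lower envelopes and weighted parse trees of Jerrum and Snir [7]. The new ingredients are a description of what a product gate fixes about a play, and a distribution on plays that lets the costs of different waves be added.

The second bound is a reduction from CNF satisfiability. Such bounds have traditionally assumed that formulas of bounded width are hard. Subexponential algorithms for every fixed width were announced in 2026 (see [10; 15]), so we do not make that assumption. Our formulas have arbitrary width and up to $2^{\nu/\log^2\nu}$ clauses, and we know of no $O((2-\delta)^\nu)$-time algorithm for them. We use Schuler's width reduction [13] and a Chinese remainder encoding in the spirit of Chen [2]. Roots of count generating polynomials, which we use to test clauses, were used by Liu [12] to isolate players in static anonymous games.

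## 2 Representation

Throughout, $k\ge1$ is fixed and hidden constants may depend on it. Logarithms are binary, and $\tilde O$ hides powers of $\log m$.

### 2.1 Tollbooth games

The lanes are $0,\dots,k$. Let $\Delta_n$ be the set of nonnegative integer vectors $(c_0,\dots,c_k)$ with sum $n$, so that $|\Delta_n|=\binom{n+k}{k}\ge n^k/k!$.

**Definition 2:** A *tollbooth game* has a driver $(\tau,j)$ for each $1\le\tau\le T$ and $1\le j\le m$. The *state* $c^\tau\in\Delta_{\tau m}$ counts the choices made in waves $1,\dots,\tau$. Driver $(\tau,j)$ observes $c^{\tau-1}$, chooses a lane $i$, and receives $U_i(c^\tau_i)$. Each table $U_i$ is nonincreasing.

This is a TAGG with one action node per lane and no chance variables. We call $(\tau,1)$ the *leader* of wave $\tau$, and the other drivers of that wave its *followers*. The leader of wave $T$ is the *focal driver*.

### 2.2 Strategies

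**Definition 3:** A *behavior strategy profile* $\sigma$ lists the probability $\sigma[\tau,j,c,i]$ that driver $(\tau,j)$ chooses lane $i$ after observing $c\in\Delta_{(\tau-1)m}$. Drivers randomize independently. We write $\mathrm{EU}$ for the expected utility of the focal driver.

A profile has $\Theta(T^{k+1}m^{k+1})$ entries. To count bit operations we must also fix their precision.

**Definition 4:** An instance has *logarithmic precision* if its utilities are integers of absolute value at most $m^{15}$, and each driver's probabilities are given over one denominator, at most $m^{15}$, that depends only on the driver.

Any larger constant could replace 15.

### 2.3 Monotone circuits

A *monotone circuit* is built from input variables, nonnegative constants, and binary sum and product gates. Its size is the number of these gates. Variable elimination on a fixed network yields such a circuit, with the network's parameters as inputs [4].

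**Definition 5:** Consider a monotone circuit whose inputs are the entries of $\sigma$ and of the utility tables. It *approximates* $\mathrm{EU}$ if there is a finite $\kappa\ge1$ such that its output lies in $[\mathrm{EU}/\kappa,\ \kappa\,\mathrm{EU}]$ for every behavior strategy profile and all nonnegative nonincreasing utility tables.

The factor $\kappa$ may depend arbitrarily on $k$, $m$ and $T$. The circuit need only work on valid profiles, so it may exploit the fact that probabilities sum to one.

## 3 Computing Expected Utility

Given $c^{\tau-1}=c$, the probability that $c^\tau=c+e$ is the coefficient of $X_0^{e_0}\cdots X_k^{e_k}$ in

$$\prod_{j=1}^m\ \sum_{i=0}^k\sigma[\tau,j,c,i]\,X_i. \tag{1}$$

### 3.1 The interface algorithm

For each wave and each state $c$, the algorithm of [8] expands (1) one driver at a time. We store only count vectors with the correct total, so this takes $\sum_{j\le m}O(|\Delta_j|)=O(m^{k+1})$ operations. The coefficients are multiplied by the probability of $c$ and added into the distribution of $c^\tau$.

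In the last wave, expand the product over the followers only. Weight the coefficient of $e$ by $\sum_i\sigma[T,1,c,i]\,U_i(c_i+e_i+1)$ and by the probability of $c$, and sum. There are $O(T^{k+1}m^k)$ pairs $(\tau,c)$ in all.

**Lemma 6:** *A monotone circuit of size $O(T^{k+1}m^{2k+1})$ computes $\mathrm{EU}$ exactly.*

### 3.2 Exploiting fast multiplication

Fourier methods for count distributions are well known [11; 14], and they apply directly. Set $X_0=1$ and expand (1) along a balanced binary tree. A node with $n$ leaves has $O(n^k)$ coefficients. By Kronecker substitution and fast multiplication [5], it costs $\tilde O(n^k)$ operations, so the whole tree costs $\tilde O(m^k)$.

For fixed $T$ and logarithmic precision, work with the numerators and divide by the product of the drivers' denominators at the end. Every coefficient then has $O(m\log m)$ bits. Packing each polynomial into one integer, we expand (1) in $\tilde O(m^{k+1})$ bit operations.

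**Lemma 7:** *If subtraction is allowed, $\mathrm{EU}$ can be computed with $\tilde O(T^{k+1}m^{2k})$ arithmetic operations. For fixed $T$ and logarithmic precision, it can be computed exactly with $\tilde O(m^{2k+1})$ bit operations.*

## 4 A Lower Bound for Monotone Circuits

In this section $k\ge2$, $T\ge3$ and $R=T-1$. Informally, a gate that joins two groups of drivers from one wave can serve only one observed state, and only one count vector for each group. A suitably random play is therefore unlikely to use that gate. Yet every play needs its drivers to be joined somewhere.

### 4.1 Removing normalization and approximation

Set $U_1\equiv1$ and $U_i\equiv0$ for $i\ne1$. Send the followers of wave $T$ to lane 0. In state $s$, let the focal driver take lane 1 with probability $v[s]$ and lane 0 otherwise. We keep as variables the $v[s]$ and the $\sigma[\tau,j,c,i]$ with $\tau\le R$ and $i\ne0$. Each variable *belongs to* one driver and *records* the state she observes.

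A *history* $a$ assigns a lane $a_{\tau j}$ to each driver of the first $R$ waves. Its monomial is

$$\mu(a)=v[c^R(a)]\prod_{(\tau,j):\,a_{\tau j}\ne0}\sigma[\tau,j,c^{\tau-1}(a),a_{\tau j}].$$

The history can be read off from its monomial, since a driver who has no variable in it took lane 0.

**Lemma 8:** *If a monotone circuit approximates $\mathrm{EU}$, then a monotone circuit of no greater size computes a polynomial whose monomials are exactly the $\mu(a)$.*

*Proof.* Make the substitutions above, and replace every lane-0 input by the constant 1. Call the resulting polynomial $\Psi$, and let $\Phi=\sum_a\mu(a)$.

Any values of the variables in $[0,1/(2k)]$ extend to a valid profile whose lane-0 probabilities lie in $[1/2,1]$. On this profile, the output of the original circuit is within a factor $2^D$ of $\Psi$, where $D$ is its degree. Likewise $\mathrm{EU}$ is within a factor $2^{Rm}$ of $\Phi$. So $\Psi$ and $\Phi$ are within a fixed finite factor of each other on this cube.

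Give each $\sigma$-variable weight 1, and give $v[s]$ weight $1+s_0$. The weight of a monomial is the sum of the weights of its factors. Every $\mu(a)$ has weight $Rm+1$.

First, every monomial of $\Psi$ is divisible by some $\mu(a)$. Indeed, make its variables positive and all others zero. Then $\Psi>0$, so $\Phi>0$, and some multilinear monomial $\mu(a)$ uses only these variables.

Second, every $\mu(a)$ occurs in $\Psi$. Set its variables to $z$ and all others to zero, and let $z\to0$. Since $\Phi\ge z^{\deg\mu(a)}$, some monomial of $\Psi$ in these variables has degree at most $\deg\mu(a)$. It is divisible by some $\mu(a')$, which must then divide $\mu(a)$. Equality of weights gives $\mu(a')=\mu(a)$, so the monomial is $\mu(a)$.

Thus the $\mu(a)$ are exactly the monomials of least weight in $\Psi$. Eliminate all nodes that compute zero. Whenever the two inputs of a sum gate have different least weights, replace the gate by its lighter input. By induction each gate now computes the least-weight part of its former polynomial, as in [7]. ∎

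### 4.2 Exploiting temporal structure

Fix the circuit given by Lemma 8. A *parse tree* is obtained by unfolding it from the output, keeping one input of each sum gate and both inputs of each product gate. Since nothing cancels, the monomials of the output are exactly those obtained by multiplying the leaves of a parse tree. Fix one parse tree for each $\mu(a)$, and say that $a$ *uses* the gates in it.

Let $g=g_1\times g_2$ be a product gate that some history uses. It defines three *parts*: the drivers with a variable in the polynomial of $g_1$, those with a variable in the polynomial of $g_2$, and all the remaining drivers.

In a parse tree, we may replace the subtree at $g_1$ or $g_2$ by one for any other monomial of that gate. No output monomial has two factors belonging to the same driver. This has three consequences:

1. The parts are disjoint. In any parse tree containing $g$, the variables below $g_1$, below $g_2$, and outside $g$ belong to the first, second and third part, respectively.
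2. If $g$ computes a nonconstant polynomial, it occurs at most once in any parse tree.
3. Suppose $a$ and $a'$ both use $g$, and let $B$ be any of the three parts. Take the variables of $\mu(a')$ that belong to $B$, and the variables of $\mu(a)$ that do not. Their product is an output monomial. It is therefore $\mu(a'')$, where the *hybrid* $a''$ agrees with $a'$ on $B$ and with $a$ elsewhere.

Call a history *good* if the leaders of waves $1,\dots,R$ all take lane 1. For every $\tau\le R$, the monomial of a good history contains a variable of the leader of wave $\tau+1$, and this variable records $c^\tau$.

Fix $\tau\le R$. Two parts of $g$ do not contain the leader of wave $\tau+1$. Let $A$ and $A'$ be the sets of followers of wave $\tau$ in these two parts, named so that $|A|\ge|A'|$.

**Definition 9:** The gate $g$ is *active at $\tau$* if, in some good history that uses $g$, each of $A$ and $A'$ contains a driver outside lane 0. Its *charge* at $\tau$ is $\omega_\tau(g)=|A|^k|A'|$ if it is active at $\tau$, and zero otherwise. All other gates have charge zero.

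**Lemma 10:** *If $g$ is active at $\tau$, then all good histories that use $g$ have the same state $c^{\tau-1}$, the same count vector on $A$, and the same count vector on $A'$.*

*Proof.* Let $a$ witness that $g$ is active, and let $a'$ be any good history that uses $g$. Form the hybrid $a''$ that follows $a'$ on the part containing $A$.

The monomial $\mu(a'')$ retains a variable of $\mu(a)$ belonging to $A'$, so $c^{\tau-1}(a'')=c^{\tau-1}(a)$. It also retains the variable of the leader of wave $\tau+1$, so $c^\tau(a'')=c^\tau(a)$. Within wave $\tau$, the histories $a''$ and $a$ can differ only on $A$. Hence $a'$ and $a$ have the same count vector on $A$.

In particular, some driver of $A$ is outside lane 0 in $a'$. Her variable occurs in $\mu(a'')$, which gives $c^{\tau-1}(a')=c^{\tau-1}(a'')=c^{\tau-1}(a)$. Exchanging the roles of $A$ and $A'$ proves the remaining claim. ∎

**Lemma 11:** *Let $a$ be a good history in which $Z$ followers of wave $\tau$ are outside lane 0. Then*

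$$\sum_{g\text{ used by }a}\omega_\tau(g)\ \ge\ \frac{Z^{k+1}-Z}{(k+1)2^k}.$$

*Proof.* Attach an extra leaf above the root of the parse tree of $a$, and suppress the sum nodes. Re-root the tree at the leaf belonging to the leader of wave $\tau+1$. Mark the $Z$ leaves belonging to followers of wave $\tau$.

Consider a product node whose two child branches now contain $\alpha\ge\alpha'$ marked leaves. These branches correspond to the two parts that avoid the leader. If $\alpha'\ge1$, the gate is active at $\tau$, occurs only once in the tree, and has charge at least $\alpha^k\alpha'$. At every product node,

$$(\alpha+\alpha')^{k+1}-\alpha^{k+1}-(\alpha')^{k+1}\le(k+1)2^k\alpha^k\alpha'.$$

Summed over the tree, the left side telescopes to $Z^{k+1}-Z$. ∎

### 4.3 Counting gates

Independent uniform choices would concentrate the counts too much for our purpose. Instead, let $T_0=\lfloor R/2\rfloor$ and draw a good history as follows.

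- The count vector of all the followers in waves $1,\dots,T_0$ is uniform on $\Delta_{T_0(m-1)}$. It is realized by any fixed assignment of lanes.
- Independently for each wave $\tau$ with $T_0<\tau\le R$, draw $p$ uniformly from the probability vectors whose $k+1$ entries are all at least $1/(2k+2)$. The followers of that wave choose independently according to $p$.

Call the waves of the second kind *late*. There are at least $T/3$ of them, and $T_0\ge T/4$. Put $N=|\Delta_{T_0(m-1)}|$. For late $\tau$, the state $c^{\tau-1}$ is an independent translate of a uniform vector, so it takes any given value with probability at most $1/N$.

Let $A$ and $A'$ be disjoint nonempty sets of followers in one late wave. We claim that, for a constant $C$ depending only on $k$,

$$\Pr[A\text{ and }A'\text{ have prescribed count vectors}]\le\min\Big\{\frac23,\ \frac{C}{|A|^k|A'|}\Big\}. \tag{2}$$

For the first bound, condition on $p$ and on all choices but one. Every entry of $p$ is at most $(k+2)/(2k+2)\le2/3$.

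For the second, note that the two count vectors are independent given $p$. By the standard Stirling estimate, a multinomial with $n$ trials and $k+1$ cell probabilities bounded away from zero has largest point mass $O(n^{-k/2})$. Since $k\ge2$, the set $A'$ contributes a factor $O(1/|A'|)$, uniformly in $p$. If $p$ were uniform on the whole simplex, the Dirichlet integral would make the count vector of $A$ uniform on $\Delta_{|A|}$. Our range of $p$ has relative volume $2^{-k}$, so $A$ contributes at most $2^k/|\Delta_{|A|}|=O(|A|^{-k})$. This proves (2).

Now suppose that $g$ is active at exactly the late waves $\tau_1<\dots<\tau_\ell$, where $\ell\ge1$. By Lemma 10, using $g$ forces a particular value of $c^{\tau_1-1}$. It also forces an event of the form (2) in each of these $\ell$ waves. These $\ell+1$ events are independent. For each term of the sum below, apply the second bound in (2) to its own wave and the first bound to the others:

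$$\Pr[a\text{ uses }g]\sum_{\tau\text{ late}}\omega_\tau(g)\ \le\ \frac{C\,\ell\,(2/3)^{\ell-1}}{N}\ \le\ \frac{2C}{N}.$$

Let $Z_\tau$ be the number of followers of wave $\tau$ outside lane 0. Summing over all gates and applying Lemma 11 gives

$$\frac{2C}{N}\cdot\text{size}\ \ge\ \sum_{\tau\text{ late}}\frac{E[Z_\tau^{k+1}-Z_\tau]}{(k+1)2^k}.$$

Each follower in a late wave avoids lane 0 with probability at least $1/3$. By Jensen's inequality, each expectation is at least $((m-1)/3)^{k+1}-m$. Once $m$ exceeds a constant, the size is therefore $\Omega(N\,T\,m^{k+1})=\Omega(T^{k+1}m^{2k+1})$. For bounded $m$ the same bound holds because the output depends on $\Omega(T^{k+1})$ variables. Together with Lemma 6, this proves our first result.

**Theorem 12:** *Fix $k\ge2$. For all $T\ge3$ and $m\ge1$, every monotone circuit that approximates $\mathrm{EU}$, in the sense of Definition 5, has size $\Omega(T^{k+1}m^{2k+1})$. The interface algorithm computes $\mathrm{EU}$ exactly and attains this bound up to a constant factor.*

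## 5 A Lower Bound for Arbitrary Algorithms

We now take $k\ge1$, $T=3$ and $U_i(z)=-z$, so that the task is to compute an expected queue length.

We split the variables of a formula into $2k+1$ blocks. The first wave enumerates $k$ blocks through its state. The third wave enumerates $k$ more, by evaluating the generating polynomial of the counts on a grid. The second wave makes a term vanish whenever a clause is violated. The last block is recovered from the exact answer, by reducing it modulo many different integers.

### 5.1 Encoding clauses

Consider a CNF formula with $\nu$ variables and at most $r=\lfloor2^{\nu/\log^2\nu}\rfloor$ clauses, where $\nu$ is large. We may assume that no clause mentions a variable twice. Put $w=\lceil\nu/\log^{3/2}\nu\rceil$. The first step is due to Schuler [13].

**Lemma 13:** *In time $2^{o(\nu)}$ one can produce $2^{o(\nu)}$ formulas, each with at most $\nu$ variables and at most $r$ clauses of width at most $w$, such that the given formula is satisfiable if and only if one of them is.*

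*Proof.* While some clause has more than $w$ literals, pick $w$ of them and branch. Either shorten the clause to these literals, or set them all to false and simplify. A path has at most $r$ steps of the first kind and at most $\nu/w$ of the second. A leaf is determined by the positions of the steps of the second kind, so there are at most $(r+\nu+1)^{\nu/w}=2^{o(\nu)}$ leaves. ∎

Fix one of these formulas. Let $\beta=\lceil2\log\nu\rceil$ and $b=\lceil\nu/((2k+1)\beta)\rceil$. After adding unused variables, split the variables into $2k+1$ *blocks*, each consisting of $b$ *groups* of $\beta$ variables. Give every group its own prime in $(2^\beta,2^{\beta+1})$. The prime number theorem provides enough of them.

An integer $z$ *encodes* an assignment to a block: the group with prime $\pi$ receives the $\beta$ lowest bits of $z\bmod\pi$. Put

$$M=2^{(\beta+1)b}=2^{\nu/(2k+1)+o(\nu)},\qquad \Lambda=2^{(\beta+1)w}=2^{o(\nu)}.$$

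By the Chinese remainder theorem, any $M$ consecutive integers encode all assignments to a block.

We encode the blocks by integers $c_1,\dots,c_k$, $x_1,\dots,x_k$ and $t$. A literal is *observed* if it lies in one of the first $k$ blocks, and *hidden* otherwise.

For a clause $\gamma$, let $\Lambda_\gamma\le\Lambda$ be the product of the primes of the groups that contain its hidden literals. Choose $\lambda_{\gamma,0},\dots,\lambda_{\gamma,k}\in\{1,\dots,\Lambda_\gamma\}$ with the following residues modulo each prime $\pi$ dividing $\Lambda_\gamma$:

- If $\pi$ belongs to the block of $x_i$, then $\lambda_{\gamma,i}\equiv1$ and the other coefficients are $\equiv0$.
- If $\pi$ belongs to the block of $t$, then $\lambda_{\gamma,0}\equiv-1$ and the other coefficients are $\equiv0$.

Define

$$\varphi_\gamma(x,t)=\sum_{i=1}^k\lambda_{\gamma,i}x_i-\lambda_{\gamma,0}\,t.$$

Modulo each such $\pi$, this equals the integer that encodes the block of $\pi$. So the single number $\varphi_\gamma(x,t)$ determines all the hidden literals of $\gamma$.

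Let each $x_i$ range over $Y=\{\Lambda M,\dots,\Lambda M+M-1\}$, and let $0\le t<M$. Then $\varphi_\gamma$ lies in an interval of at most $(k+1)\Lambda M$ positive integers. Let $H_\gamma$ consist of the integers in this interval whose residues make every hidden literal of $\gamma$ false. On these ranges, $\gamma$ is violated exactly when its observed literals are all false and $\varphi_\gamma(x,t)\in H_\gamma$.

### 5.2 The first two waves

Let

$$m=4(k+1)\,r\,\Lambda M=2^{\nu/(2k+1)+o(\nu)},$$

and let $P$ be an integer with $2m^3\le P<3m^3$, to be chosen later. For $h\in H_\gamma$ define

$$d_{\gamma,h}(t)=h+\lambda_{\gamma,0}\,t+\sum_{i=1}^k\lambda_{\gamma,i}.$$

This is positive for $t\ge0$. Since $h\le m^2$ and $k\Lambda\le m$, we also have $d_{\gamma,h}(P)\le m^5$.

In wave 1, every driver chooses a lane uniformly. Write $c$ for the resulting state. As $m\ge kM$, every assignment to the first $k$ blocks is encoded by some $c\in\Delta_m$. Wave 2 plays as follows.

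1. There are two drivers for each clause $\gamma$ and each $h\in H_\gamma$. If $c$ makes all observed literals of $\gamma$ false, each of them takes lane $i\ge1$ with probability $\lambda_{\gamma,i}/d_{\gamma,h}(P)$, and lane 0 with the remaining probability. Otherwise both take lane 0. This uses at most $m/2$ drivers.
2. One driver takes lane 0 if $c_0$ is odd, and lane 1 otherwise.
3. All remaining drivers take lane 1.

For the state $s\in\Delta_{2m}$ after wave 2, define

$$V(s)=(-1)^{s_0}\prod_{i=1}^k\sum_{z\in Y}z^{s_i}=\sum_{x\in Y^k}(-1)^{s_0}x_1^{s_1}\cdots x_k^{s_k}.$$

Every element of $Y$ is at most $m$, so $|V(s)|\le M^km^{2m}\le m^{3m}$.

**Lemma 14:** *There is a polynomial $F\in\mathbb Z[t]$, independent of $P$, such that*

$$F(P)=(k+1)^m\prod_{\gamma}\prod_{h\in H_\gamma}d_{\gamma,h}(P)^2\cdot E[V(s)].$$

*For integers $0\le t<M$ we have $0\le F(t)\le2^{O(m\log m)}$. The formula is satisfiable if and only if $F(t)>0$ for one of these $t$.*

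*Proof.* Fix $x\in Y^k$ and condition on $c$. Evaluate the product (1) for wave 2 at $(X_0,\dots,X_k)=(-1,x_1,\dots,x_k)$. The two drivers for $(\gamma,h)$ together contribute $f_{\gamma,h}(c,x,P)^2/d_{\gamma,h}(P)^2$, where

$$f_{\gamma,h}(c,x,t)=\begin{cases}\varphi_\gamma(x,t)-h&\text{if $c$ makes all observed literals of $\gamma$ false,}\\ d_{\gamma,h}(t)&\text{otherwise.}\end{cases}$$

The driver in item 2 cancels the sign $(-1)^{c_0}$ contributed by wave 1. Each driver of items 2 and 3 who takes lane 1 contributes $x_1$; let $n(c)$ be their number. The identity therefore holds with

$$F(t)=\sum_{c\in\Delta_m}\sum_{x\in Y^k}\binom{m}{c_0,\dots,c_k}\,x_1^{n(c)}\prod_{i=1}^kx_i^{c_i}\ \prod_{\gamma}\prod_{h\in H_\gamma}f_{\gamma,h}(c,x,t)^2 .$$

For $0\le t<M$, every term is nonnegative. Since $d_{\gamma,h}(t)>0$, a term is zero exactly when the assignment encoded by $(c,x,t)$ violates a clause. All assignments are encoded, which gives the claim about satisfiability.

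Finally, there are $m^{O(1)}$ terms. Each is a multinomial coefficient times $O(m)$ factors of absolute value $m^{O(1)}$. This gives the upper bound on $F(t)$. ∎

### 5.3 The third wave

The values of $V$ may have order $m\log m$ bits, while each probability may have only $O(\log m)$. We spread each value over many drivers by partial fractions.

**Lemma 15:** *The number $E[V(s)]$ can be computed from the values of $\mathrm{EU}$ on two instances of logarithmic precision, with $\tilde O(m^{k+1})$ further bit operations.*

*Proof.* Put $J=m/4$. For $j\le J$, let $q_j$ be the least power of the $j$th prime that is at least $m^{13}$. That prime is at most $m^2$, so $q_j\le m^{15}$. The product $Q=\prod_jq_j$ is at least $m^{13m/4}$, which exceeds $2|V(s)|$.

Let $\rho_j(s)\in\{0,\dots,q_j-1\}$ be congruent to $V(s)\,(Q/q_j)^{-1}$ modulo $q_j$. By the Chinese remainder theorem,

$$\iota(s)=\sum_{j=1}^J\frac{\rho_j(s)}{q_j}-\frac{V(s)}{Q}$$

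is an integer. Since $|V(s)/Q|<1/2$, it lies in $\{0,\dots,J\}$.

In both instances the focal driver takes lane 1. In the first, all followers of wave 3 take lane 0. In the second, the $j$th follower takes lane 1 with probability $\rho_j(s)/q_j$, for $j\le J$. Of the next $J$ followers, the first $J-\iota(s)$ take lane 1. All other probability goes to lane 0.

Given $s$, the expected number of these followers in lane 1 is $J+V(s)/Q$. So the first value of $\mathrm{EU}$ minus the second equals $J+E[V(s)]/Q$.

It remains to bound the work, for which we use standard fast arithmetic [5]. The power sums $\sum_{z\in Y}z^e$ for $e\le2m$ are Taylor coefficients of $\sum_{z\in Y}1/(1-zy)$ in $y$. Add these fractions along a balanced tree, and expand the result by Newton iteration. The polynomials involved have degree $O(m)$ and integer coefficients of $O(m\log m)$ bits, so this takes $\tilde O(m^2)$ bit operations. The same time suffices for all the inverses $(Q/q_j)^{-1}\bmod q_j$.

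For each of the $O(m^k)$ states $s$, we then find $V(s)$ and, by a remainder tree, all $\rho_j(s)$ in time $\tilde O(m)$. Summing the fractions along a balanced tree gives $\iota(s)$ in the same time. Each entry for waves 1 and 2 takes time polynomial in $\nu=O(\log m)$. ∎

### 5.4 Exploiting the exact answer

By Lemmas 14 and 15, two expected utilities give us the integer $F(P)$. We need to test $F$ at the $M$ points $0,\dots,M-1$. Because $F$ has integer coefficients,

$$F(P)\equiv F(t)\pmod{P-t}.$$

Choose $P$ uniformly from its range. *Accept* if there is an integer $0\le t<M$ such that $P-t$ does not divide $F(P)$. The number $F(P)$ has $O(m\log m)$ bits, so these tests take time $\tilde O(m^2)$.

If the formula is unsatisfiable, all these $F(t)$ are zero and we never accept.

If it is satisfiable, fix $t^*$ with $F(t^*)>0$. This integer does not depend on $P$ and has $O(m\log m)$ prime factors. The modulus $P-t^*$ is uniform on $m^3$ consecutive integers, which include all those in $[2m^3,\,5m^3/2]$. By the prime number theorem, $\Omega(m^3/\log m)$ of them are prime. So with probability $\Omega(1/\log m)$, the modulus is a prime that does not divide $F(t^*)$, and we accept. With $O(\log m)$ independent trials, we accept with probability at least $0.9$.

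Suppose now that $\mathrm{EU}$ can be computed in time $O(m^{2k+1-\varepsilon})$, where $0<\varepsilon\le1$. If this algorithm is randomized, repeat each call $O(\nu)$ times and take the majority value, so that all calls are correct with high probability. Apply the test to every formula from Lemma 13. Since $k+1\le2k+1-\varepsilon$, the total time is $2^{o(\nu)}m^{2k+1-\varepsilon}$. Substituting the value of $m$ gives our second result.

**Theorem 16:** *Fix $k\ge1$ and $0<\varepsilon\le1$. Suppose that a bounded-error randomized algorithm computes $\mathrm{EU}$ exactly in time $O(m^{2k+1-\varepsilon})$ for tollbooth games with $k+1$ lanes, three waves, utilities $U_i(z)=-z$ and logarithmic precision. Then satisfiability of CNF formulas with $\nu$ variables and at most $2^{\nu/\log^2\nu}$ clauses, of arbitrary width, can be decided with bounded error in time*

$$2^{(1-\varepsilon/(2k+1))\,\nu+o(\nu)}.$$

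The theorem extends to every fixed $T\ge3$ by prepending waves in which everybody takes lane 0. The instances have length $L=\tilde O(m^{k+1})$. Unless these formulas can be decided in randomized time $O((2-\delta)^\nu)$ for some $\delta>0$, Lemma 7 and Theorem 16 show that the best exponent in terms of $L$ is exactly $2-1/(k+1)$.

## 6 Conclusions

For tollbooth games with at least three waves and a fixed number of at least three lanes, the interface algorithm is optimal among monotone circuits up to a constant factor, in both the duration and the wave size. Allowing any finite relative error does not help such circuits. Subtraction saves a factor of $m$, up to logarithms. For exact computation with fixed duration and logarithmic precision, saving any further power of $m$ would give an exponential speedup for CNF satisfiability of unbounded width.

Neither lower bound applies to additive approximation, for which sampling is available. Both rely on drivers in the same wave being allowed different strategies. We leave open the complexity for symmetric profiles, the monotone complexity for two lanes, and the dependence of the bit complexity on $T$.

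## References

[1] A. Backurs and C. Tzamos. Improving Viterbi is hard: Better runtimes imply faster clique algorithms. *ICML*, 2017.

[2] L. Chen. On the hardness of approximate and exact (bichromatic) maximum inner product. *CCC*, 2018. arXiv:1802.02325.

[3] A. Darwiche. Constant-space reasoning in dynamic Bayesian networks. *International Journal of Approximate Reasoning*, 26(3), 2001.

[4] A. Darwiche. A differential approach to inference in Bayesian networks. *Journal of the ACM*, 50(3), 2003.

[5] J. von zur Gathen and J. Gerhard. *Modern Computer Algebra*, 3rd edition, Chapters 8–10. Cambridge University Press, 2013.

[6] D. Heckerman and J. S. Breese. Causal independence for probability assessment and inference using Bayesian networks. *IEEE Transactions on Systems, Man, and Cybernetics A*, 26(6), 1996.

[7] M. Jerrum and M. Snir. Some exact complexity results for straight-line computations over semirings. *Journal of the ACM*, 29(3), 1982.

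[8] A. X. Jiang, K. Leyton-Brown and A. Pfeffer. Temporal action-graph games: A new representation for dynamic games. *UAI*, 2009. arXiv:1205.2638.

[9] B. Komarath, A. Pandey and C. S. Rahul. Monotone arithmetic complexity of graph homomorphism polynomials. *ICALP*, 2022.

[10] M. Kundu, F. Panolan, S. Saurabh, J. Xue and M. Zehavi. After ETH: Foundations of subexponential parameterized algorithms. arXiv:2612.03668, 2026.

[11] Z. Lin, Y. Wang and Y. Hong. The Poisson multinomial distribution and its applications in voting theory, ecological inference, and machine learning. arXiv:2201.04237, 2022.

[12] Z. Liu. On the limits of anonymity in equilibrium computation. arXiv:2610.16848, 2026.

[13] R. Schuler. An algorithm for the satisfiability problem of formulas in conjunctive normal form. *Journal of Algorithms*, 54(1), 2005.

[14] D. Tarlow, K. Swersky, R. S. Zemel, R. P. Adams and B. J. Frey. Fast exact inference for recursive cardinality models. *UAI*, 2012.

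[15] A refutation of #ETH via ring CSPs, and its algorithmic consequences. arXiv:2612.34699, 2026.
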